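\documentclass[11pt,oneside]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Shat}{\widehat S}
\newcommand{\Lt}{\widetilde\Lambda}
\newcommand{\td}{t^\dagger}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\clip}{clip}

\title{The Price of Real-Time Survival Estimation in Multi-Armed Bandits:\\
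A Fourth-Root Law and the Suboptimality of Kaplan--Meier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately the survival probability of one arm can be estimated in a response-adaptive trial whose patients are only partly followed. In a fixed cohort, the error has the order of Greenwood's standard error. We prove that no estimator retains this guarantee under adaptive allocation, and we determine the loss. In a trial of $T$ rounds, at a fixed confidence level, the smallest error that can be guaranteed is $\Theta((\ln T)^{1/4})$ standard errors. The lower bound holds for a deterministic three-arm policy that is known to the analyst. The upper bound is attained by a new estimator that needs no knowledge of the policy, the censoring or the reporting delays. The Kaplan--Meier (KM) estimator is suboptimal: its worst-case error is $\Theta((\ln T)^{1/2})$ standard errors. The upper half of that statement is an empirical Bernstein inequality for the real-time KM estimator with Greenwood's variance, valid under every policy and at all times.
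\end{abstract}

\section{Introduction}\label{sec:intro}

A bandit trial with a survival endpoint assigns each new patient on the basis of incomplete records. Earlier patients have been followed for a long time and recent ones only briefly. The usual summary of an arm is the KM estimate \cite{KM} of survival at a target age $\td$, with Greenwood's standard error \cite{Greenwood}. Both the allocation rule and the final analysis rely on that standard error to describe the accuracy of the estimate.

Adaptive allocation threatens this in a way that a single sample size does not capture. Suppose that the endpoint is five-year survival and that the trial closes on a fixed date. Assignments made five years before that date determine how much is learned about the hazard in the fifth year. Assignments made one month before it can still change how much is learned about the first month. The policy therefore chooses a different sample size at each age, and it can choose each one after seeing outcomes at that age.

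Cui and Papanicolaou \cite{CP} meet this difficulty in their KM-UCB algorithm, whose exploration bonus is a multiple of Greenwood's standard error. Their empirical Bernstein bound is for a fixed cohort. Their bound for the real-time estimator \cite[Theorem~3.1]{CP} uses a worst-case variance and treats incomplete records as a perturbation. It adds at least $2\td/(np)$ to the radius, where $n$ counts completed records and $p$ bounds the at-risk probability from below. This term exceeds one until the arm has $2\td/p$ completed records, and they secure their regret bound by a separate review step. Their work leaves a basic question: \emph{does Greenwood's standard error measure what can be learned about survival in a running adaptive trial?} We answer it up to universal constants, for the KM estimator and for the best possible estimator.

\subsection{Related work}

\paragraph{Staggered entry}
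Sellke and Siegmund \cite{SS} analyzed the conflict between calendar time and patient age for the Cox score. Luo, Xu and Ying \cite{LXY} extended their limit theory to outcome-dependent allocation under regularity conditions. Xu, Lu and Song \cite{XLS} study bandits in the Cox model. We impose no model on the hazard and no stability condition on the allocation.

\paragraph{Finite-sample and sequential bounds}
Bitouz\'e, Laurent and Massart \cite{BLM99} proved a uniform exponential bound for the KM estimator with independent records. Abernethy, Amin and Zhu \cite{AAZ} used KM estimates with Hoeffding-type widths in a censored bandit. Musta and Patilea \cite{MP} give asymptotic confidence sequences for survival curves from an i.i.d.\ stream. Lindon and Kallus \cite{LK} allow staggered entry and target a design-based quantity in calendar time.

\paragraph{Estimation from adaptive data}
For the mean of one arm with complete observations, the cost of adaptive sampling is an iterated logarithm \cite{SRR}. In linear regression of dimension $d\ge2$ with $n$ adaptive observations, Khamaru et al.\ \cite{Khamaru} show that one coordinate can cost $\sqrt{d\ln n}$ standard errors; see also \cite{Lin}. Our problem concerns a single arm, but its price lies strictly between the iterated logarithm and $\sqrt{\ln n}$.

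\subsection{Contributions}

Our main result, Theorem~\ref{thm:main}, shows that the minimax error at confidence $1-e^{-x}$ is of order $(x\ln T)^{1/4}$ standard errors, while the KM estimator needs $(\ln T)^{1/2}$.

The two upper bounds require no lower bound on the at-risk probability and contain no delay term. They adapt to the maturity of the data. Apart from an iterated logarithm, $\ln T$ can be replaced by $\ln(eN/m)$, where $N$ patients have reports and $m$ have been observed to reach $\td$ (Theorem~\ref{thm:km} and Corollary~\ref{cor:anytime}).

The two lower bounds use neither dropout nor reporting delay. Theorem~\ref{thm:km_lower} gives a two-arm trial in which the coverage of Greenwood's interval tends to zero, even if its width is multiplied by any $o(\sqrt{\ln T})$ factor. Theorem~\ref{thm:lower} applies to every estimator. Its policy is fixed in advance, so prespecifying the allocation rule does not remove the loss.

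Several tools are borrowed. Our Poisson representation is a survival version of the reward table of bandit theory \cite[Section~4.6]{LS}, in the spirit of Poisson embedding \cite{BM}. The clipped estimator is related to Lepski's method \cite{Lepski} and soft thresholding \cite{DJ}, and fourth roots of dimension are familiar from honest confidence regions \cite{Li}. The minimax lower bound combines the method of two fuzzy hypotheses \cite{Tsybakov} with the parity form of secret sharing (cf.\ \cite{Shamir}).

\subsection{Organization}
Section~\ref{sec:conc} develops concentration for the real-time KM estimator. Section~\ref{sec:bandit} states the main theorem, the new estimator and the lower bounds. Section~\ref{sec:conclusion} concludes, and the supplement contains the full proofs. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

\section{Real-time KM estimation and concentration inequalities}\label{sec:conc}

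\subsection{Survival analysis preliminaries}

Fix one arm. Its lifetimes $\tau_1,\tau_2,\ldots$ are positive and i.i.d., with a continuous cumulative hazard $\Lambda$ and $\Lambda(\td)<\infty$. The target is $S=e^{-\Lambda(\td)}$.

\begin{assumption}\textbf{(Non-anticipating follow-up)}\label{ass:main}
Data arrive as a sequence of reports. A report concerns a patient known to be event-free at age $a$, with $a=0$ for a new patient, and an age $b\in(a,\td]$. It reveals $\min(\tau,b)$ and whether $\tau\le b$. The patient and $b$ are functions of the earlier reports and of a random element $\omega$ that is independent of $(\min(\tau_i,\td))_{i\ge1}$.
\end{assumption}

This assumption is in force throughout. The element $\omega$ may contain dropout times, reporting delays, policy randomization, outcomes on other arms, and residual lifetimes beyond $\td$.

\subsubsection{The KM estimator and Greenwood's formula}
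A \emph{snapshot} is the data after any number of reports. Let $Y(u)$ count the patients whose records have reached age $u$, and put $N=Y(0+)$ and $m=Y(\td)$. With sums and products over the reported event ages $u$, define
\[
 \Shat=\prod_u\Bigl(1-\frac1{Y(u)}\Bigr),\qquad
 \widehat\Lambda=\sum_u\frac1{Y(u)},\qquad
 G=\sum_u\frac1{Y(u)(Y(u)-1)}.
\]
Greenwood's variance is $G$ for $\ln\Shat$ and $\widehat\sigma^2=\Shat^2G$ for $\Shat$. We consider only snapshots with $m\ge1$. Almost surely the risk counts at events are distinct integers larger than $m$. As in \cite{CP}, the inequality $-\ln(1-z)-z\le z^2/(1-z)$ and telescoping give
\begin{equation}\label{eq:kmna}
 0\le-\ln\Shat-\widehat\Lambda\le G\le1/m .
\end{equation}
We also use the unobservable quantity $V=\int_0^{\td}d\Lambda(u)/Y(u)$.

\subsubsection{A Poisson representation}
The risk count $Y(u)$ can depend on events at ages above $u$, so the usual martingale in age is unavailable. We replace it by a representation that does not involve the policy. When a report reveals an event at age $u$ and raises $Y(u)$ from $k-1$ to $k$, give the event a permanent \emph{height}, drawn uniformly from $(k-1,k]$. The analyst can generate these heights from the reports.

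\begin{lemma}\textbf{(Poisson table)}\label{lem:table}
The trial can be constructed from a Poisson process $\Pi$ on $(0,\td]\times(0,\infty)$ with intensity $\mu=d\Lambda\times dy$. At every snapshot, the events with their heights are exactly the points of $\Pi$ in $\cD=\{(u,y):y\le Y(u)\}$. Put $M(f)=\int_{\cD}f\,d(\Pi-\mu)$. If $f$ is deterministic, $|f|\le b$ and $\int f^2d\mu\le v$, then for $z>0$,
\begin{equation}\label{eq:bern}
 \Prob\bigl(|M(f)|>\sqrt{2vz}+bz\text{ at some snapshot}\bigr)\le2e^{-z}.
\end{equation}
\end{lemma}

\subsection{Concentration inequalities}

A \emph{window} is a deterministic pair $1\le m_0\le n$. A snapshot lies in the window if $m_0\le m$ and $N\le n$. Given a window and $x\ge1$, write
\begin{equation}\label{eq:window}
 \ell_0=\ln(en/m_0),\qquad q=x+\ell_0 .
\end{equation}

\begin{lemma}\textbf{(Greenwood comparison)}\label{lem:green}
With probability at least $1-e^{-x}$, every snapshot in the window satisfies $V\le320\,(G+q/m^2)$.
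\end{lemma}

For statements without a window, we use the observable quantities
\[
 \ell=\ln(eN/m),\qquad \bar x=x+\ln\ln(eN),\qquad
 \widehat s^{\,2}=G+\frac{\bar x+\ell}{m^2}.
\]

\begin{theorem}\textbf{(Real-time empirical Bernstein bound)}\label{thm:km}
Let $x\ge1$. With probability at least $1-e^{-x}$, every snapshot satisfies
\[
 |\ln\Shat-\ln S|\le C\,\widehat s\,\sqrt{\bar x+\ell},
 \qquad
 |\Shat-S|\le C\Bigl(\widehat\sigma\sqrt{\bar x+\ell}+\frac{\bar x+\ell}{m}\Bigr).
\]
\end{theorem}
\begin{proof}[Proof sketch]
The risk function is a decreasing staircase that crosses $O(\ell)$ dyadic levels. Each level contributes a compensated count in a rectangle of random width. Chaining over all the widths at once costs $O(\ell)$ in the exponent. Lemma~\ref{lem:green} then replaces $V$ by Greenwood's sum. Section~\ref{app:km} gives the proof.
\end{proof}

Theorem~\ref{thm:km} provides a valid Greenwood upper confidence index at every decision of any policy, using all reported follow-up.

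\section{The survival bandit model and the optimal estimator}\label{sec:bandit}

\subsection{Survival bandit model}

We use the model of \cite{CP}. In each of $T$ rounds, a policy assigns one patient to an arm using the reports received so far. A patient enrolled in round $i$ has age $j-i$ in round $j$. After an independent reporting delay, the record is visible up to the current age, the event, or an independent dropout time, whichever comes first. Processing each round's reports in enrollment order shows that every arm satisfies Assumption~\ref{ass:main}.

A \emph{design} specifies the arms, the policy, the dropout and delay laws, a target arm and $\td$. An \emph{instance} specifies the lifetime laws of all arms. The trial \emph{reaches precision $s$} if the final snapshot of the target arm satisfies
\[
 G+\frac{x+\ln(eT)}{m^2}\le s^2 .
\]
The second term prevents a small risk set with no events from counting as precise.

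\begin{definition}\textbf{(Price of real-time estimation)}
Let $\cP_T(x)$ be the infimum of the numbers $r$ with the following property. For every design with $T$ rounds and every $s>0$, some estimator $\Lt$ satisfies, in every instance,
\[
 \Prob\bigl(\text{the trial reaches precision $s$ and }|\Lt-\Lambda(\td)|>rs\bigr)\le e^{-x}.
\]
The estimator may be randomized, may use the data of all arms, and may depend on the design, $s$ and $x$. Define $\cP_T^{\rm KM}(x)$ in the same way with $\Lt=-\ln\Shat$.
\end{definition}

\begin{theorem}\textbf{(Fourth-root law)}\label{thm:main}
For all sufficiently large $T$ and all $2\le x\le\ln T/(\ln\ln T)^3$,
\[
 c\,(x\ln T)^{1/4}\le\cP_T(x)\le C\,(x\ln T)^{1/4},
 \qquad
 c\sqrt{\ln T}\le\cP^{\rm KM}_T(x)\le C\sqrt{\ln T}.
\]
\end{theorem}

We assemble the proof at the end of this section.

\subsection{The clipped hazard estimator}

The building block is an average that can move very little after $k$ observations. A policy then gains little by choosing $k$.

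\begin{definition}\textbf{(Clipped mean)}\label{def:clip}
Fix $\beta,\nu>0$. Let $\bar X_j$ be the mean of $X_1,\ldots,X_{2^j}$, and let $\clip(z,a)$ be the projection of $z$ onto $[-a,a]$. For $2^J\le k<2^{J+1}$, put
\[
 F(k)=X_1+\sum_{j=0}^{J-1}\clip\bigl(\bar X_{j+1}-\bar X_j,\ \beta\nu2^{-j}\bigr).
\]
\end{definition}

\begin{lemma}\textbf{(Stability of the clipped mean)}\label{lem:clip}
Let $X_1,X_2,\ldots$ be i.i.d.\ with mean $\theta$, and suppose $\E e^{t(X_1-X_2)}\le e^{\nu t^2}$ for $|t|\le\beta$. There is a function $W$ of the whole sequence such that $\E W=0$, $\|W\|_p\le6p/\beta$ for all $p\ge1$, and
\[
 |F(k)-\theta-W|\le4\beta\nu/k\qquad\text{for all }k\ge1 .
\]
\end{lemma}

Algorithm~\ref{alg} applies this average on blocks of ages whose hazard masses roughly double as one moves down from $\td$. The hazard is unknown, so events of low height serve as a pilot sample that locates the blocks. Higher events estimate their masses.

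\begin{algorithm}[t]
\caption{Clipped hazard estimator}\label{alg}
\begin{algorithmic}[1]
\Require A snapshot with event heights, a window $(m_0,n)$, $x\ge1$ and $s>0$.
\State With $\ell_0$ and $q$ from \eqref{eq:window}, set $b_0=\td$ and
\[
 y_0=\frac{\max\{m_0,\sqrt q/s\}}8,\quad Q=\lceil2560\,y_0^2s^2\rceil,\quad
 \nu=\frac{4Q}{y_0^2},\quad \beta=\frac{(\sqrt{x\ell_0}+x)^{1/2}}{10s}.
\]
\For{$r=0,1,\ldots$, as long as $b_r>0$}
 \State Set $y_r=2^ry_0$. If $Y(b_r)<2y_r$, stop and return $0$.
 \State Moving down in age from $b_r$, find the $4^rQ$-th event below $b_r$ with height at most $y_r$. Let $b_{r+1}$ be its age, or $0$ if there is no such event.
 \State For $1\le i\le k_r=\lfloor Y(b_r)/y_r\rfloor-1$, let $X_{r,i}$ be the number of events in $[b_{r+1},b_r)\times(iy_r,(i+1)y_r]$, divided by $y_r$.
 \State Let $F_r$ be the clipped mean of $X_{r,1},\ldots,X_{r,k_r}$.
\EndFor
\State \Return $\Lt=\sum_rF_r$.
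\end{algorithmic}
\end{algorithm}

\begin{theorem}\textbf{(Error of the clipped hazard estimator)}\label{thm:upper}
Fix a window, $x\ge1$ and $s>0$. With probability at least $1-4e^{-x}$, every snapshot in the window with $G+q/m^2\le s^2$ satisfies
\[
 |\Lt-\Lambda(\td)|\le Cs\bigl((x\ell_0)^{1/4}+\sqrt x\bigr).
\]
\end{theorem}
\begin{proof}[Proof sketch]
A small Greenwood sum forces the whole pilot sample to be observed. The $O(\ell_0)$ blocks are then functions of $\Pi$ alone. The remainders in Lemma~\ref{lem:clip} add up to $O(\beta s^2)$ whatever the policy does. The centered terms are conditionally independent and add up to $O((\sqrt{x\ell_0}+x)/\beta)$. Balancing these terms gives the fourth root. See Section~\ref{app:upper}.
\end{proof}

\begin{corollary}\textbf{(Confidence sequence)}\label{cor:anytime}
For each $x\ge1$, the inputs of Algorithm~\ref{alg} can be chosen from the data so that, with probability at least $1-e^{-x}$, every snapshot satisfies
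\[
 |\Lt-\Lambda(\td)|\le\rho:=C\,\widehat s\,\bigl((\bar x\ell)^{1/4}+\sqrt{\bar x}\bigr).
\]
\end{corollary}

\begin{remark}
One need not give up the KM estimate when it is accurate. Project $-\ln\Shat$ onto $[\Lt-2\rho,\Lt+2\rho]$. On the event of Corollary~\ref{cor:anytime}, the result has error at most $3\rho$, and it equals $-\ln\Shat$ whenever the KM error is at most $\rho$.
\end{remark}

\subsection{Lower bounds}

Both constructions have absolutely continuous lifetimes, no dropout and no reporting delay. They also have $S\ge3/4$, so the same orders hold on the survival scale.

\begin{theorem}\textbf{(Lower bound for the KM estimator)}\label{thm:km_lower}
For each large $T$ there are a deterministic two-arm design, an instance and $s>0$ with the following property. With probability tending to one, uniformly in $x\le\ln T$, the trial reaches precision $s$ and
\[
 \ln S-\ln\Shat\ge c\,s\sqrt{\ln T}.
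\]
\end{theorem}
\begin{proof}[Proof sketch]
The hazard is carried by order $\ln T$ bands of ages that contribute equally to the variance. When mortality in a band looks high, the policy delays enrollment until no new patient can reach that band. Each band acquires a bias comparable to its standard deviation, and these biases have the same sign. See Section~\ref{app:km_lower}.
\end{proof}

\begin{theorem}\textbf{(Lower bound for every estimator under a known policy)}\label{thm:lower}
For each large $T$ there is a deterministic three-arm design with the following property. For each $2\le x\le\ln T/(\ln\ln T)^3$ there is $s>0$ such that every estimator $\Lt$ satisfies, in some instance,
\[
 \Prob\bigl(\text{the trial reaches precision $s$ and }|\Lt-\Lambda(\td)|\ge c\,s\,(x\ln T)^{1/4}\bigr)>e^{-x}.
\]
\end{theorem}
\begin{proof}[Proof sketch]
Each of $L\asymp\ln T$ bands has either a high or a low hazard. When the evidence about a band is tied, the policy reads one bit from the event times of a second arm. The bit decides whether to stop observing the band. About $\sqrt{xL}$ bands are frozen in this way, and they are either all high or all low. Their own data cannot distinguish the two cases, and the other bands carry only $O(x)$ information about the choice. The bits that the policy did not request would reveal the answer. They stay hidden because earlier cohorts are too small to read them and later cohorts have too little follow-up. See Section~\ref{app:lower}.
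\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:upper}, with the window $(1,T)$ and with $(x+2,2s)$ in place of $(x,s)$, gives the upper bound on $\cP_T(x)$. Since $\bar x+\ell\le2(x+\ln(eT))$, Theorem~\ref{thm:km} gives the upper bound on $\cP_T^{\rm KM}(x)$. The lower bounds follow from Theorems~\ref{thm:lower} and~\ref{thm:km_lower}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Adaptive allocation and partial follow-up together impose a loss of order $(\ln T)^{1/4}$ relative to Greenwood's standard error. Knowing the policy does not reduce this worst-case order. The KM estimator loses the square of that factor, and clipping recovers the optimal order.

These are statements about rates. We have not optimized the constants, and those in Algorithm~\ref{alg} are too large for small trials. The lower bounds use specially constructed policies and hazards with many time scales, so they do not show that KM-UCB itself incurs the full loss. It remains open which smoothness conditions on the hazard remove the loss. When the precision is not specified in advance, a factor $(\ln\ln T)^{1/4}$ also remains between Corollary~\ref{cor:anytime} and Theorem~\ref{thm:lower}.

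\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\begin{center}{\Large Supplementary Materials}\end{center}

\section{Proof of Lemma~\ref{lem:table} (Poisson table)}

Take $\Pi$ independent of $\omega$. To answer a report on the ages $(a,b]$, scan the strip
\[
 \{(u,y):a<u\le b,\ Y(u)<y\le Y(u)+1\}
\]
in increasing $u$ and stop at its first point, if there is one. Here $Y$ is the risk function before the report.

Suppose inductively that, given $\omega$ and the past, $\Pi$ is Poisson with intensity $\mu$ outside $\cD$. The strip is determined by this information, is disjoint from $\cD$, and has cross-sections of length one. Its first point therefore lies beyond $u$ with probability $e^{-(\Lambda(u)-\Lambda(a))}$, which is the law of $\tau$ given $\tau>a$. The height of that point is uniform on the cross-section. The scanned part of the strip is exactly the set added to $\cD$. By the strong Markov property, the unscanned part of $\Pi$ is still Poisson. This proves the representation.

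For bounded deterministic $f$, consider
\[
 \exp\Bigl\{\int_{\cD}f\,d\Pi-\int_{\cD}(e^f-1)\,d\mu\Bigr\}.
\]
Let $g(u)$ be the average of $e^f$ over the cross-section of the strip at $u$. A report multiplies the displayed process by a factor with conditional mean
\[
 \int_a^bg(u)e^{-\int_a^ug\,d\Lambda}\,d\Lambda(u)+e^{-\int_a^bg\,d\Lambda}=1.
\]
The process is thus a nonnegative martingale. Apply this to $\pm tf$ with $0<t<1/b$, and use $\int(e^{\pm tf}-1\mp tf)\,d\mu\le t^2v/(2(1-tb))$. Ville's maximal inequality and optimization over $t$ give \eqref{eq:bern}. \qed

\medskip
In the next two sections, $d(u)=\Lambda(\td)-\Lambda(u)$ is the \emph{depth} of age $u$. For a window, put $J=\lceil\log_2(n/m_0)\rceil+1$. Then $J\le2\ell_0$ and $2^{J-1}m_0\ge n$.

\section{Proof of Lemma~\ref{lem:green} (Greenwood comparison)}

For $r\in\mathbb Z$, let $I_r=\{u\in(0,\td]:2^r\le d(u)<2^{r+1}\}$. Call $I_r$ full if its hazard mass is $2^r$. This holds whenever $I_{r+1}$ is nonempty. Consider the event that
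\[
 \Pi(I_r\times(0,y])\ge y2^r/2
\]
for every full $I_r$ and every grid value $y\in\{2^jm_0:0\le j<J\}$ with $y2^r\ge16q$. By the Poisson Chernoff bound, it fails with probability at most $J\sum_{i\ge0}e^{-2q2^i}\le e^{-x}$.

On this event, fix a snapshot in the window. Let $r_0$ be the least integer with $2^{r_0}m\ge32q$. For nonempty $I_r$ with $r\ge r_0$, let $n_r$ be the largest grid value not exceeding $\min_{I_r}Y$, and put $t_r=2^r/n_r$. The $n_r$ are nondecreasing and exceed $m/2$. Let $G_r$ be the contribution of $I_r$ to $G$.

Suppose $I_{r+1}$ is nonempty. If $n_{r+1}\ge4n_r$, then $t_{r+1}\le t_r/2$. Otherwise $n_{r+1}\le2n_r$, so $Y<4n_r$ on $I_r$. The rectangle $I_r\times(0,n_r]$ is observed and contains at least $n_r2^r/2$ events. Hence $G_r\ge t_r/32$ and $t_{r+1}\le2t_r\le64G_r$. In both cases $t_{r+1}\le t_r/2+64G_r$.

The first term of the sequence, if there is one, is at most $128q/m^2$. Summing gives $\sum_{r\ge r_0}t_r\le256q/m^2+128G$. Therefore
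\[
 V\le\frac{2^{r_0}}m+\sum_{r\ge r_0}t_r\le\frac{320q}{m^2}+128G .\qquad\qed
\]

\section{Proof of the Empirical Bernstein Bound}\label{app:km}

\begin{lemma}\textbf{(Nelson--Aalen bound in a window)}\label{lem:na}
Fix a window, $x\ge1$, and $\lambda=2^{-p}m_0$ with $p\ge0$ an integer. With probability at least $1-2e^{-x}$, every snapshot in the window satisfies
$|\widehat\Lambda-\Lambda(\td)|\le C(\lambda V+q/\lambda)$.
\end{lemma}

\begin{proof}
Let $R(y,a)$ be the indicator of $\{u:d(u)<a\}\times(0,y]$. Fix $\theta\in[1,2)$ and put $y_j=\theta2^jm_0$ for $0\le j<J$. For $v\in[0,\infty)^J$, define
\[
 f_v=\sum_{j=0}^{J-1}\frac\lambda{y_j}\,R\Bigl(y_j,\frac{v_jy_j}{\lambda^2}\Bigr).
\]
We write $|v|$ for the $\ell_1$ norm. For $e_j\in\{0,\pm1\}$,
\[
 \int_0^\infty\Bigl(\sum_j\frac{e_j\mathbf 1\{y\le y_j\}}{y_j}\Bigr)^2dy
 \le\sum_{j,k}\frac{|e_je_k|}{\max(y_j,y_k)}\le3\sum_j\frac{|e_j|}{y_j}.
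\]
Integrating over age gives
\begin{equation}\label{eq:l2}
 \int(f_v-f_{v'})^2d\mu\le3|v-v'| .
\end{equation}

\paragraph{Chaining.}
First suppose that each $v_j$ is a multiple of $2^{-j-p}$. Let $v^{(i)}$ be $v$ rounded down to multiples of $2^{-i}$, and put $w=v^{(0)}$. Then $f_v$ is the sum of $f_w$ and finitely many links $f_{v^{(i)}}-f_{v^{(i-1)}}$. Regard $f_w$ as link zero, and set $\zeta=z+|w|+2J$ for $z>0$.

Link $i$ involves only coordinates with $j+p\ge i$. Since $\lambda/y_j\le2^{-j-p}$, it is bounded by $2^{1-i}$. By \eqref{eq:l2}, its squared $L^2(\mu)$ norm is at most $3\zeta2^{-i}$. Given $w$, it has at most $2^{iJ}$ possible values. Apply \eqref{eq:bern} to each value with exponent $(i+1)\zeta$. The total failure probability is at most
\[
 2\sum_{w\in\mathbb Z_{\ge0}^J}\sum_{i\ge0}2^{iJ}e^{-(i+1)\zeta}
 \le\frac{2e^{-z}}{1-2e^{-2}}\Bigl(\frac{e^{-2}}{1-e^{-1}}\Bigr)^J\le e^{-z}.
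\]
Outside this event, summing over the links gives $|M(f_v)|\le C\zeta$.

A general $v$ lies between grid vectors $v^-$ and $v^+$ with $v_j^+-v_j^-=2^{-j-p}$. The function $f_v$ increases with $v$, and $\int(f_{v^+}-f_{v^-})\,d\mu\le2J$. Hence
\[
 M(f_{v^-})-2J\le M(f_v)\le M(f_{v^+})+2J .
\]
For a large enough universal $C$, the variable
\[
 \Xi_\theta=\sup_{\text{snapshots}}\ \sup_v\bigl(|M(f_v)|/C-|v|-J\bigr)_+
\]
therefore satisfies $\Prob(\Xi_\theta>z)\le e^{-z}$, and so $\E e^{\Xi_\theta/2}\le2$. Let $\bar\Xi$ be its average under the density $1/(\theta\ln2)$ on $[1,2)$. Jensen's and Markov's inequalities give $\Prob(\bar\Xi>2x)\le2e^{-x}$.

\paragraph{Decomposition by risk level.}
For a snapshot in the window, let $a_y$ be the hazard mass of $\{u:Y(u)\le y\}$. This set is an interval ending at $\td$, or is empty. It agrees with $\{d<a_y\}$ except on intervals where $\Lambda$ is constant, and those contain no points of $\Pi$. The identity $1/Y=\int_Y^\infty y^{-2}dy$ gives
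\[
 \widehat\Lambda-\Lambda(\td)=\int_{m_0}^\infty M(R(y,a_y))\frac{dy}{y^2},
 \qquad V=\int_{m_0}^\infty a_y\frac{dy}{y^2}.
\]
Put $v_j(\theta)=\lambda^2a_{y_j}/y_j$. Then
\[
 \lambda\int_{m_0}^{2^Jm_0}M(R(y,a_y))\frac{dy}{y^2}=\int_1^2M(f_{v(\theta)})\frac{d\theta}\theta,
 \qquad \int_1^2|v(\theta)|\frac{d\theta}\theta\le\lambda^2V.
\]
The first expression has absolute value at most $C(\lambda^2V+J+\bar\Xi)$. For $y\ge n$, the count $M(R(y,a_y))$ does not depend on $y$. The integral beyond $2^Jm_0$ thus equals the integral over $[2^{J-1}m_0,2^Jm_0]$. It obeys the same bound, as we see by keeping only the last coordinate of $v(\theta)$. Dividing by $\lambda$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:km}]
For integers $0\le i\le j$, use the window $(2^i,2^j)$ at level $x_j=x+1+4\ln(j+2)$. These levels satisfy
\begin{equation}\label{eq:union}
 \sum_{j\ge0}4(j+2)^2e^{-x_j}\le e^{-x}.
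\end{equation}
With probability at least $1-e^{-x}$, Lemmas~\ref{lem:green} and~\ref{lem:na} therefore hold for all these windows and all $\lambda\in\{2^{-1},1,\ldots,2^i\}$.

Given a snapshot, take $i=\lfloor\log_2m\rfloor$ and $j=\lceil\log_2N\rceil$. Then $x_j\le C\bar x$ and $\ell_0\le3\ell$. With $q=x_j+\ell_0$, the number $\sqrt{q/(G+q/m^2)}$ lies in $[2^{-1/2},m]$. Choose $\lambda$ to be the largest power of two not exceeding it. The two lemmas and \eqref{eq:kmna} give the first inequality of the theorem.

The second inequality is trivial if $(\bar x+\ell)/m\ge c$. For small enough $c$, in the other case the first inequality and $G\le1/m$ give $|\ln\Shat-\ln S|\le1$. Then $|\Shat-S|\le2\Shat\,|\ln\Shat-\ln S|$, which completes the proof.
\end{proof}

\section{Proofs for the Clipped Hazard Estimator}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:clip}]
Let $F(\infty)$ be the full series in Definition~\ref{def:clip} and put $W=F(\infty)-\theta$. The terms omitted from $F(k)$ have total size at most $2\beta\nu2^{-J}\le4\beta\nu/k$.

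Set $\kappa_j=\beta^2\nu2^{-j}$ and
\[
 Z_j=\beta(\bar X_{j+1}-\bar X_j)=\beta2^{-j-1}\sum_{i=1}^{2^j}(X_{2^j+i}-X_i).
\]
The variable $Z_j$ is symmetric, and $\E e^{tZ_j}\le e^{\kappa_jt^2/4}$ for $|t|\le2^{j+1}$. Since $\bar X_j\to\theta$ almost surely,
\[
 \beta W=-\sum_{j\ge0}\operatorname{sign}(Z_j)\,(|Z_j|-\kappa_j)_+ .
\]
We bound each term using $z^p\le(p/(et))^pe^{tz}$ for $z\ge0$. The choices $t=\min\{\sqrt{p/\kappa_j},2^j\}$ and $t=2$ give, respectively,
\[
 \|Z_j\|_p\le\sqrt{p\kappa_j}+p2^{-j},\qquad
 \|(|Z_j|-\kappa_j)_+\|_p\le pe^{-\kappa_j/p}.
\]
Use the first bound when $\kappa_j\le p$ and the second otherwise. The $\kappa_j$ decrease by factors of two, so
\[
 \|\beta W\|_p\le p\Bigl(\frac1{1-2^{-1/2}}+2+\sum_{i\ge0}e^{-2^i}\Bigr)\le6p .
\]
The series converges in $L^1$ and its terms are symmetric. Hence $\E W=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
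Put $R=\lfloor\log_2(n/m_0)\rfloor+3\le3\ell_0$. The parameters of the algorithm satisfy $Q\ge40q$ and $\beta\le\sqrt q/(8s)\le y_0$.

\paragraph{Blocks defined from the full table.}
Define $b_0,\ldots,b_R$ by the rule of Algorithm~\ref{alg}, but using all of $\Pi$, observed or not. Put $B_r=[b_{r+1},b_r)$ and let $A_r$ be its hazard mass. Given the earlier blocks, $y_rA_r$ is a gamma variable of shape $4^rQ$, capped at $y_r\Lambda(b_r)$. A gamma variable of shape $g$ leaves $[g/2,2g]$ with probability at most $2e^{-g/8}$. Outside an event of probability $4e^{-5q}\le e^{-x}$, we therefore have, for all $r<R$,
\begin{equation}\label{eq:pilot}
 A_r\le2^{r+1}Q/y_0,\qquad\text{and}\qquad A_r\ge2^{r-1}Q/y_0\ \text{ if }b_{r+1}>0 .
\end{equation}

Condition on the points in the pilot region $\bigcup_rB_r\times(0,y_r]$, and suppose \eqref{eq:pilot} holds. By the strong Markov property, $\Pi$ is Poisson outside this region. Thus the variables
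\[
 X_{r,i}=\Pi\bigl(B_r\times(iy_r,(i+1)y_r]\bigr)/y_r,\qquad r<R,\ i\ge1,
\]
are independent, and those with the same $r$ are identically distributed with mean $A_r$. For $|t|\le\beta$,
\[
 \ln\E e^{t(X_{r,1}-X_{r,2})}=2y_rA_r\bigl(\cosh(t/y_r)-1\bigr)\le2t^2A_r/y_r\le\nu t^2 .
\]
Lemma~\ref{lem:clip} supplies independent centered variables $W_r$, equal to zero for empty blocks. They satisfy $\E|\beta W_r|^p\le(6p)^p\le p!\,17^p/2$ for integers $p\ge2$. Bernstein's inequality under this moment condition \cite[Theorem~2.10]{BLM13} gives
\begin{equation}\label{eq:noise}
 \Bigl|\sum_{r<R}W_r\Bigr|\le17(\sqrt{2Rx}+x)/\beta
\end{equation}
outside probability $2e^{-x}$. From now on assume \eqref{eq:pilot}, \eqref{eq:noise} and the event of Lemma~\ref{lem:green}. The rest of the argument is pathwise.

\paragraph{The pilot region is observed.}
Take a snapshot in the window with $G+q/m^2\le s^2$. Then $V\le320s^2$ and $Y(b_0)=m\ge8y_0$. Let $1\le r\le R$ and $b_r>0$. Since $Y\le Y(b_r)$ on $B_{r-1}$,
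\[
 Y(b_r)\ge\frac{A_{r-1}}V\ge\frac{2^{r-2}Q}{320\,y_0s^2}\ge2y_r .
\]
As $2y_R>n$, it follows that $b_R=0$ and $\sum_{r<R}A_r=\Lambda(\td)$. For every nonempty block, the rectangle $(0,b_r)\times(0,Y(b_r)]$ is observed. By induction on $r$, Algorithm~\ref{alg} passes every check and computes these same blocks and variables.

\paragraph{Summing the remainders.}
For a nonempty block, $k_r\ge Y(b_r)/(3y_r)$, so $\nu/k_r\le12\cdot2^rQ/(y_0Y(b_r))$. For $r=0$ this is at most $Cs^2$. For $r\ge1$, \eqref{eq:pilot} bounds it by
\[
 48\frac{A_{r-1}}{Y(b_r)}\le48\int_{B_{r-1}}\frac{d\Lambda}Y .
\]
Hence $\sum_r\nu/k_r\le Cs^2$. Lemma~\ref{lem:clip} and \eqref{eq:noise} now give
\[
 |\Lt-\Lambda(\td)|\le C\beta s^2+C(\sqrt{x\ell_0}+x)/\beta .
\]
Substituting the value of $\beta$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:anytime}]
Use the windows $(2^i,2^j)$ and levels $x_j$ of \eqref{eq:union}. In each window put $q=x_j+\ell_0$ and consider $s=2^{k-j}\sqrt q$ for $0\le k\le j+1$. By \eqref{eq:union}, Theorem~\ref{thm:upper} holds for all these inputs with probability at least $1-e^{-x}$. Given a snapshot, choose $i$ and $j$ as in the proof of Theorem~\ref{thm:km}. Then $G+q/m^2\in[4^{-j}q,2q]$. The smallest listed $s$ with $s^2\ge G+q/m^2$ therefore exists and is at most $C\widehat s$.
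\end{proof}

\section{Proof of the Lower Bound for the KM Estimator}\label{app:km_lower}

\subsection{A common family of hazards}\label{app:family}
Both lower bounds use $L=\lfloor(\log_2T)/9\rfloor$, $h=\lceil\log_2L\rceil+1$, and
\[
 a_j=8^{L+h-j}2^{5L},\qquad y_j=2^{2L+j},\qquad
 \bar p_j=2^{j-L-4},\qquad v=\bar p_j/y_j=2^{-3L-4}.
\]
These symbols keep their meaning for the rest of the paper. For large $T$ we have $a_0\le T$ and $y_{L+h+1}\le a_{L+h}$. All limits are as $T\to\infty$, uniformly in the permitted $x$.

Up to age $T$, events on the target arm occur only in $L$ disjoint unit intervals of age, called bands. Band $1$ is the oldest and ends at $\td$. A patient who enters band $j$ has an event there with probability $p_j$, at a uniformly distributed age, where $|p_j-\bar p_j|\le\sqrt v$. Thus
\[
 \Lambda(\td)=-\sum_{j=1}^L\ln(1-p_j).
\]
We generate the lifetimes from independent Bernoulli$(p_j)$ variables $U_{j,t}$. The $t$-th patient to enter band $j$, in enrollment order, has an event there if $U_{j,t}=1$.

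Let $\cA$ be the event that $\sum_{t\le i}U_{j,t}\le2\bar p_ji$ for all $j\le L$ and all $i\ge y_1$. Since $\bar p_1y_1=2^{L-2}$ and $\sqrt v/\bar p_1\to0$, Chernoff's bound gives $\Prob(\cA)\to1$. We use three consequences of $\cA$.
\begin{enumerate}
\item[(A1)] At least $3i/4$ of the first $i\ge y_1$ patients survive all bands, because $\sum_j\bar p_j\le1/8$.
\item[(A2)] Suppose the first $i\ge y_1$ patients have enough follow-up to cross band $j$, and no others can enter it. If $k$ patients enter and $D$ have events, the band contributes $D/(k(k-D))\le4\bar p_j/i$ to $G$.
\item[(A3)] If the first $y_1$ patients have follow-up to $\td$, then $m\ge4^L$. For large $T$ and $x\le\ln T$, this gives $(x+\ln(eT))/m^2\le v$.
\end{enumerate}
In both designs, a patient whose assignment is not specified goes to a default arm with a fixed lifetime law.

\subsection{Proof of Theorem~\ref{thm:km_lower}}
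Let band $j$ be $(a_j,a_j+1]$ and take $p_j=\bar p_j$. For $1\le j\le L+1$, cohort $j$ is enrolled in consecutive rounds and brings the target arm to $y_j$ patients. Cohort $1$ starts just after round $T-a_0$.

Cohort $j\le L$ will start no later than just after round $T-a_{j-1}$, so it has crossed band $j$ by round $T-5a_j$. Let $e_j$ be the event proportion observed in band $j$ at that time, minus $p_j$. If $e_j<0$, start cohort $j+1$ just after round $T-4a_j$, so that it also crosses band $j$. If $e_j\ge0$, start it just after round $T-a_j$, so that it never enters band $j$. Later cohorts never enter band $j$ in either case.

Let $e_j^*$ be the final event proportion in band $j$, minus $p_j$. Let $\mathcal H_j$ be generated by all target lifetimes truncated at age $a_j$. These $\sigma$-fields increase as $j$ decreases, and $e_j^*$ is $\mathcal H_{j-1}$-measurable. Let $k$ and $k'$ count the patients who survive to age $a_j$ among the first $y_j$ and the first $y_{j+1}$. Both are $\mathcal H_j$-measurable. The additional $k'-k$ outcomes are centered given the first $k$, so
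\[
 \E[e_j^*\mid\mathcal H_j]=\frac12\Bigl(1-\frac k{k'}\Bigr)\E[\,|e_j|\mid\mathcal H_j].
\]
On $F_j=\{k\ge3y_j/4,\ k'\ge3y_j/2\}$ we have $k/k'\le2/3$. The conditional variance of $e_j$ is then at least $v/2$, and its kurtosis is at most $4$ for large $T$. H\"older's inequality gives $\E|Z|\ge(\E Z^2)^{3/2}/(\E Z^4)^{1/2}$. Consequently, on $F_j$,
\[
 \E[e_j^*\mid\mathcal H_j]\ge c\sqrt v,\qquad
 \E[(e_j^*)^2\mid\mathcal H_j]\le p_j/k+p_j/k'\le2v .
\]
Chebyshev's inequality for martingale differences now gives
\[
 \sum_{j=1}^L\mathbf 1_{F_j}\frac{e_j^*}{1-p_j}\ge cL\sqrt v-O_{\Prob}(\sqrt{Lv}).
\]
All the $F_j$ hold on $\cA$. No record ends inside a band without an event, so $\Shat=\prod_j(1-p_j-e_j^*)$. By convexity, $\ln S-\ln\Shat\ge\sum_je_j^*/(1-p_j)$. Finally, (A2) and (A3) show that the trial reaches precision $s=\sqrt{5Lv}$ on $\cA$. \qed

\section{Proof of the Lower Bound for Every Estimator}\label{app:lower}

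We use the notation of Section~\ref{app:family}. The three arms are the target arm, an auxiliary arm and the default arm.

\subsection{The instances}

\paragraph{Target arm.}
Band $j\le L$ is $(a_{j+h},a_{j+h}+1]$, and $p_j=\bar p_j+\xi_j\sqrt v$ with an unknown sign $\xi_j$. Let $Z_j(i)$ be the log-likelihood ratio of $\xi_j=1$ against $\xi_j=-1$ based on $U_{j,1},\ldots,U_{j,i}$.

\paragraph{Auxiliary arm.}
Put $k=2^L$ and $z_j=8^jk^2$. For $j\le L$, \emph{group $j$} consists of the $k$ unit cells that make up $(a_j,a_j+k]$. A lifetime falls in each cell of group $j$ with probability $2\ln k/z_j$. The remaining probability is spread in a fixed way beyond age $T$.

Each cell has an unknown bit. A lifetime in that cell is uniform on its first half if the bit is $0$, and on its second half if the bit is $1$. Let $\zeta_j\in\{0,1\}$ be the parity of the $k$ bits of group $j$. It can be read from the data once every cell of the group contains an observed event.

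\subsection{The policy}

For $1\le j\le L+h$, stage $j$ consists of the $7a_j$ rounds in $(T-a_{j-1},T-a_j]$. A stage is \emph{active} unless one of the preceding $h$ stages ordered a pause. Inactive stages use only the default arm. An active stage $j>L$ begins by bringing the target arm to $y_j$ patients and does nothing more. An active stage $j\le L$ proceeds as follows, with $B=8^{h-1}\in[L^3,8L^3]$.
\begin{enumerate}
\item Bring the target arm to $y_j$ patients, then add up to $B$ batches of $y_j/B$ patients. After each of these enrollments, wait until all target patients have had time to cross band $j$, and compute the current value of $Z_j$. If $|Z_j|\le1/L$, declare a \emph{tie} and enroll no more target patients in this stage.
\item If a tie was declared, enroll $z_j$ patients on the auxiliary arm and wait until they have had time to cross group $j$. If every cell of the group contains an event and $\zeta_j=1$, order a \emph{pause}.
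\end{enumerate}
This policy is deterministic and depends only on $T$.

Step 1 takes at most $3(B+1)a_{j+h}\le a_j$ rounds. Step 2 takes at most $4a_j$ rounds, since $z_j,k\le a_j$. Both fit inside the stage. The calendar has the following consequences.
\begin{enumerate}
\item[(C1)] A target patient enrolled in stage $i$ has final follow-up between $7a_i$ and $8a_i$. Such a patient has time to cross band $j$ if $i\le j+h$, and never enters it otherwise.
\item[(C2)] If stage $j$ orders a pause, the data on band $j$ never change after the tie. This follows from (C1).
\item[(C3)] An auxiliary patient enrolled after stage $j$ never enters group $j$.
\end{enumerate}
Let $\cC$ be the set of stages with a tie and $\cJ\subset\cC$ the set with a pause. Let $\cO$ be the set of groups in which every cell contains an observed event at round $T$.

\subsection{Three priors}

Put $\eta=\sqrt{x/L}/12$ and $\varepsilon=\eta/(1+\eta)$. In the stated range of $x$, we have $\varepsilon L\to\infty$ and $\varepsilon h\to0$. For $H\in\{-1,0,1\}$, define a prior as follows. The $\xi_j$ are independent fair signs. Given the signs, the $\zeta_j$ are independent Bernoulli variables with means $\varepsilon(1+H\xi_j)$. The cell bits are uniform subject to these parities. Let $\Prob_H$ be the joint law of the instance, the trial and the estimator's randomization. Then
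\begin{equation}\label{eq:density}
 \frac{d\Prob_H}{d\Prob_0}=\prod_{j:\,\zeta_j=1}(1+H\xi_j)\prod_{j:\,\zeta_j=0}(1-H\eta\xi_j).
\end{equation}

Under $\Prob_0$, the signs and the groups of bits are mutually independent. The policy is a fixed function of the data, so the likelihood at any round is a product of one factor for each band and one for each cell. Records without an event end at integer ages. A cell's factor therefore reveals its bit if the cell contains an observed event, and is constant otherwise. Any proper subset of a group's bits is independent of its parity. It follows that, under $\Prob_0$ and given the data at any round:
\begin{enumerate}
\item[(P)] The signs and parities are mutually independent. The log odds of $\xi_j=1$ equal the current value of $Z_j$. If group $j$ has a cell with no observed event, then $\zeta_j$ is Bernoulli$(\varepsilon)$.
\end{enumerate}

\subsection{A likely event}

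\begin{lemma}\textbf{(Typical behavior of the trial)}\label{lem:likely}
Let $s^2=17\varepsilon Lv$. There is a universal $c_0>0$ such that, for large $T$, the following statements hold together with $\Prob_0$-probability at least $0.95$:
\begin{enumerate}
\item[(i)] $\cO=\cC$;
\item[(ii)] $c_0\varepsilon L/2\le|\cJ|\le2\varepsilon L$;
\item[(iii)] the trial reaches precision $s$;
\item[(iv)] $\bigl|\sum_{j\in\cC\setminus\cJ}\xi_j\bigr|\le6\sqrt L$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{(i)} Generate the auxiliary cohort of each stage in advance. Cohort $j$ leaves some cell of group $j$ empty with probability at most $ke^{-2\ln k}=1/k$. The earlier cohorts contain at most $z_j/7$ patients in total. They leave a given cell of group $j$ empty with probability at least $k^{-1/2}$. The indicators of empty cells are pairwise negatively correlated. By Chebyshev's inequality, the earlier cohorts fill all $k$ cells with probability at most $k^{-1/2}$. By (C3), statement (i) fails with probability at most $L(k^{-1}+k^{-1/2})\to0$.

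\emph{(ii)} The upper bound holds with probability tending to one because $|\cJ|\le\sum_j\zeta_j$. For the lower bound, fix $\xi_j$. The steps of the random walk $Z_j$ are bounded by $C2^{-L/2}$. A Taylor expansion shows that their variance and mean are
\[
 \frac{4+o(1)}{y_j(1-\bar p_j)}\qquad\text{and}\qquad\frac{2\xi_j+o(1)}{y_j(1-\bar p_j)},
\]
uniformly in $j$. Let $E_j$ be the event that $Z_j(y_j)$ and $Z_j(3y_j/2)$ have opposite signs. The Berry--Esseen theorem, applied to the two independent increments, gives $\Prob_0(E_j)\ge c_0$. Under $\Prob_0$, the events $E_j$ and the parities $\zeta_j$ are mutually independent.

Split the first $2y_j$ steps into $2B$ blocks of length $y_j/B$. Each block has variance and drift $O(L^{-3})$. By Bernstein's maximal inequality, the oscillation of $Z_j$ on a block exceeds $1/(2L)$ with probability at most $2e^{-cL}$. Thus, with probability tending to one, every $Z_j$ oscillates by at most $1/L$ on every interval of length $y_j/B$ in $[0,2y_j]$.

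Assume this event and $\cA$. The indices at which step 1 would inspect $Z_j$ start at or below $y_j$, end at or above $3y_j/2$ by (A1), and have gaps at most $y_j/B$. On $E_j$, the walk changes sign between two consecutive inspections, so an active stage $j$ declares a tie. If (i) holds and $\zeta_j=1$, it also orders a pause.

A stage $j$ is active if $\zeta_i=0$ for $j-h\le i<j$. Hence, with probability tending to one,
\[
 |\cJ|\ge\sum_j\mathbf 1_{E_j}\zeta_j-\sum_{0<j-i\le h}\zeta_i\zeta_j .
\]
The first sum has independent terms and mean at least $c_0\varepsilon L\to\infty$. The second has mean at most $Lh\varepsilon^2=o(\varepsilon L)$. This proves that (ii) holds with probability tending to one.

\emph{(iii)} Let $i(j)$ be the last active stage not later than $j+h$. By (C1) and (A2), band $j$ contributes at most $4v2^{j-i(j)}$ to $G$ on $\cA$. Either $i(j)=j+h$, or $i(j)\ge j$ is a stage that ordered a pause. Therefore
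\[
 G\le4v\bigl(L2^{-h}+2|\cJ|\bigr)\le(2+8|\cJ|)v .
\]
Together with (ii) and (A3), this gives (iii) for large $T$.

\emph{(iv)} Let $\mathcal F_j$ be generated by the data through stage $j$ and the signs $\xi_1,\ldots,\xi_{j-1}$. The event $\{j\in\cC\setminus\cJ\}$ belongs to $\mathcal F_j$. On this event, no data on band $j$ have arrived between the tie and the end of the stage. By (P), $|\E_0[\xi_j\mid\mathcal F_j]|\le1/L$. The sum in (iv) is thus within $1$ of a martingale with variance at most $L$. It exceeds $6\sqrt L$ in absolute value with probability at most $1/25$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Give the analyst additional information. Let $\cG$ be generated by the final data, the estimator's randomization, and the signs $\xi_j$ for $j\notin\cJ$. The event $\mathcal E$ that (i)--(iv) hold belongs to $\cG$.

\paragraph{The two hypotheses are hard to distinguish.}
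On $\mathcal E$, the visible parities are those of $\cC$, and among them $\zeta_j=1$ exactly for $j\in\cJ$. Take the conditional expectation of \eqref{eq:density} given $\cG$. By (P), the factor of each invisible parity has mean one. For $H=\pm1$, the likelihood ratio on $\cG$ is therefore
\[
 \mathcal L_H=\prod_{j\in\cJ}2\,\Prob_0(\xi_j=H\mid\cG)\prod_{j\in\cC\setminus\cJ}(1-H\eta\xi_j)
 \qquad\text{on }\mathcal E.
\]
By (C2) and (P), each factor of the first product is at least $e^{-1/L}$. For the second, use $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$. Statements (ii) and (iv) give
\[
 \ln\mathcal L_H\ge-2\varepsilon-6\eta\sqrt L-L\eta^2
 =-2\varepsilon-\frac{\sqrt x}2-\frac x{144}\ge-\frac x2
\]
for $x\ge2$ and large $T$.

\paragraph{The two hypotheses give different targets.}
Under $\Prob_H$ with $H=\pm1$, the equality $\zeta_j=1$ forces $\xi_j=H$. Every paused band thus has sign $H$. Consequently $\Lambda(\td)$ equals, $\Prob_H$-almost surely, the $\cG$-measurable variable
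\[
 \Lambda_H=-\sum_{j\notin\cJ}\ln(1-\bar p_j-\xi_j\sqrt v)-\sum_{j\in\cJ}\ln(1-\bar p_j-H\sqrt v).
\]
Put $\Delta=c_0\varepsilon L\sqrt v/2$. On $\mathcal E$ we have $\Lambda_1-\Lambda_{-1}\ge2|\cJ|\sqrt v\ge2\Delta$, so any estimate is at distance at least $\Delta$ from one of the two values. It follows that
\[
 \sum_{H=\pm1}\Prob_H\bigl(\mathcal E\cap\{|\Lt-\Lambda(\td)|\ge\Delta\}\bigr)
 \ge\E_0\bigl[\mathbf 1_{\mathcal E}\min(\mathcal L_1,\mathcal L_{-1})\bigr]
 \ge0.95\,e^{-x/2}>2e^{-x}.
\]
The trial reaches precision $s$ on $\mathcal E$. Under one of the two priors, and hence in at least one instance, it reaches precision $s$ with error at least $\Delta$ with probability greater than $e^{-x}$. Finally,
\[
 \frac\Delta s=\frac{c_0}{2\sqrt{17}}\sqrt{\varepsilon L}\ge c\,(x\ln T)^{1/4}.\qquad\qed
\]

\end{document}
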